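# The Bethe Approximation for Ferromagnetic Models: How Wrong can it Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a symmetric binary pairwise model with one cycle, the true partition function $Z$ is at most twice its Bethe approximation $Z_B$. We extend this bound, with the same constant, to ferromagnetic models on every graph: $Z\le 2^{\tau^*}Z_B$, where $\tau^*$ is the fractional feedback vertex set number. With $n$ variables and girth $g$, this gives $Z_B\le Z\le 2^{n/g}Z_B$ for all degrees and all coupling strengths, and the rate is optimal for every $g$. In particular, the worst case ratio is $2^{n/3}$ for the Bethe approximation on simple graphs and $2^{n/2}$ for naive mean field, whenever these exponents are integers. The proof shows that variables may be clamped fractionally, using a new correlation inequality.

## 1 INTRODUCTION

The Bethe approximation is the variational principle behind belief propagation (Yedidia et al., 2001). It is exact on trees. For attractive binary models it never overestimates the partition function (Ruozzi, 2012), so the remaining question is how far below it can fall.

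Weller et al. (2014) answered this for symmetric models with one cycle. Their Lemma 5 states that if the cycle has edge weights $W_1,\dots,W_k$, then

$$Z/Z_B=1+\prod_{l=1}^k\tanh\frac{W_l}{4}\le 2. \tag{1}$$

Denser graphs behave differently. Their Lemma 6 shows that for a symmetric homogeneous $d$-regular model, the Bethe optimum leaves the true singleton marginals once $W>2\log\frac d{d-2}$. They noted that the error in $\log Z$ nevertheless tends to just $\log 2$ as $W\to\infty$.

For general graphs, Weller and Jebara (2014) used clamping to prove $Z\le 2^\tau Z_B$ for every binary pairwise model. Here $\tau$ is the least number of vertices whose removal leaves a forest. This is the closest earlier result. On the complete graph it gives $2^{n-2}$, and $\tau/n$ can be close to 1 even when the girth is large. Dembo and Montanari (2010) proved that the Bethe prediction for ferromagnets is asymptotically correct along sparse locally tree-like sequences. More recent work expresses or estimates the error through double covers (Vontobel, 2025; Watanabe, 2026).

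Optimal worst case bounds are known for a different problem, the permanent. Anari and Rezaei (2019) found the tight ratio, and Dong and Jain (2026) found its tight dependence on girth. Those proofs evaluate the Bethe free energy at the true marginals. For ferromagnets, this can be a very poor choice beyond the threshold above.

We answer three questions for attractive models whose singleton potentials share a sign. This class includes all symmetric attractive models and all homogeneous attractive models.

- Does the constant 2 in (1) survive when cycles overlap? It does: $Z\le 2^{\tau^*}Z_B$, where $\tau^*\le\tau$ is the linear programming relaxation of $\tau$.
- What is the worst case at girth $g$? It is at most $2^{n/g}$, with equality whenever $g$ divides $n$.
- How much can be lost by tightening the local polytope? Even if only product distributions are allowed, the ratio is at most $2^{n/2}$.

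Background is given in §2 and the main theorem in §3. In §4 we study fractional clamping of the true distribution. In §5 we compare it with the Bethe optimum and prove the theorem. Consequences for repulsive edges and tighter polytopes are in §6, and §7 concludes. Proofs of the three lemmas are in the Appendix.

## 2 NOTATION AND PRELIMINARIES

Let $G=(\mathcal V,\mathcal E)$ have $n$ vertices and no self-loops. Parallel edges are allowed and are treated as separate factors, so two of them form a cycle of length 2. As in (Weller et al., 2014), a model on $x\in\{0,1\}^n$ has $p(x)=e^{-E(x)}/Z$ with

$$E(x)=-\sum_{i}\theta_ix_i-\sum_{e=(i,j)}\frac{W_e}{2}\,[x_ix_j+(1-x_i)(1-x_j)].$$

The model is *attractive* if all $W_e\ge0$, and *symmetric* if all $\theta_i=0$. We call it *ferromagnetic* if it is attractive and all $\theta_i\ge 0$. The case where all $\theta_i\le0$ reduces to this by flipping every variable.

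It is convenient to put $\sigma_i=2x_i-1$, $h_i=\theta_i/2$ and $J_e=W_e/4$. Dropping a constant factor common to $Z$ and its approximations, we take

$$Z=\sum_{\sigma\in\{\pm1\}^n}\exp\Big(\sum_ih_i\sigma_i+\sum_{e=(i,j)}J_e\sigma_i\sigma_j\Big).$$

We write $P$ for the distribution, $P(f)$ for the expectation of $f$, and $p_u=P(\sigma_u=1)$. *Clamping* $u$ gives $P_u=P(\,\cdot\mid\sigma_u=1)$, which is the limit of $P$ as $h_u\to\infty$.

### 2.1 BETHE APPROXIMATION

Let $S(m)$ be the entropy of a $\pm1$ variable with mean $m$. Optimizing over the local polytope gives

$$\log Z_B=\max_{m\in[-1,1]^n}\ \sum_i\big(h_im_i+S(m_i)\big)+\sum_{e=(i,j)}\psi_{J_e}(m_i,m_j), \tag{2}$$

$$\psi_J(m,m')=\max_\mu\ \big(J\mu(\sigma\sigma')-I(\mu)\big).$$

Here $\mu$ ranges over distributions on $\{\pm1\}^2$ with means $m,m'$, and $I$ is mutual information. Note that $\psi_0=0$ and $\psi_J(1,m')=Jm'$. Replacing $\psi_J(m,m')$ by $Jmm'$ in (2) defines the naive mean field value $Z_{MF}$.

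### 2.2 FRACTIONAL FEEDBACK VERTEX SETS

A *fractional feedback vertex set* is a vector $y\in[0,\infty)^{\mathcal V}$ such that $\sum_{u\in C}y_u\ge1$ for every cycle $C$. Let $\tau^*$ be the least possible value of $\sum_uy_u$, and let $\nu$ be the largest number of vertex-disjoint cycles. Then $\nu\le\tau^*\le\tau$. If $G$ has girth $g$, the choice $y\equiv 1/g$ shows that $\tau^*\le n/g$.

### 2.3 CORRELATION INEQUALITIES

We use three classical facts about a ferromagnetic model $P$.

- **Griffiths** (Griffiths, 1967; Kelly and Sherman, 1968). The expectations $P(\sigma_i)$ and $P(\sigma_i\sigma_j)$ are nonnegative, and are nondecreasing in every $J_e$ and $h_u$. In particular, $p_u\ge(1+e^{-2h_u})^{-1}\ge\frac12$.
- **FKG** (Fortuin et al., 1971). Increasing functions of $\sigma$ have nonnegative covariance, also after conditioning on any values of any set of variables.
- **GHS** (Griffiths et al., 1970). For all $i,j,u$, the centered third moment of $\sigma_i,\sigma_j,\sigma_u$ is at most 0. This moment equals $\partial^2P(\sigma_i)/\partial h_j\partial h_u$.

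## 3 THE WORST CASE ERROR

Our main result is the following.

**Theorem 1.** *For every ferromagnetic model and every fractional feedback vertex set $y$,*

$$Z_B\ \ge\ Z\prod_{u\in\mathcal V}p_u^{\,y_u}. \tag{3}$$

*Consequently $Z_B\le Z\le2^{\tau^*}Z_B$. If $G$ has girth at least $g$, then $Z\le 2^{n/g}Z_B$.*

The consequences follow from (3) because $p_u\ge\frac12$, except for $Z_B\le Z$, which is Ruozzi's theorem. We prove (3) in §5.

For a lower bound on the error, choose $\nu$ disjoint cycles. Give their edges weight $W$, and set all other potentials to 0. Edges of weight 0 do not affect (2), so both $Z$ and $Z_B$ factorize. By (1), $Z/Z_B\to2^\nu$ as $W\to\infty$. This yields the following.

**Corollary 2.** *Let $R(G)$ be the supremum of $Z/Z_B$ over ferromagnetic models on $G$. Then $2^\nu\le R(G)\le2^{\tau^*}$. If $G$ has girth $g$ and its vertices can be partitioned into cycles of length $g$, then $R(G)=2^{n/g}$.*

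Remarks: (i) For the complete graph with $3\mid n$, we obtain $R(K_n)=2^{n/3}$, in place of the earlier bound $2^{n-2}$. For a square grid with an even number of rows and of columns, $R(G)=2^{n/4}$. (ii) The theorem holds on both sides of the threshold $2\log\frac d{d-2}$. However poor the Bethe marginals become, the error in $\log Z$ is at most $(\log2)/g$ per variable. (iii) Singleton potentials improve the bound, since (3) gives $Z/Z_B\le\prod_u(1+e^{-\theta_u})^{y_u}$. (iv) When $y$ is the indicator of a set, (3) follows from the argument of Weller and Jebara (2014): clamp the set to 1, use exactness on the remaining forest, and apply FKG. Averaging such bounds cannot bring the total weight below $\tau$, so fractional $y$ requires a different argument.

## 4 FRACTIONAL CLAMPING

The logarithm of the right side of (3) is

$$Y(J,h)=\log Z+\sum_uy_u\log p_u=\Big(1-\sum_uy_u\Big)\log Z+\sum_uy_u\log(p_uZ).$$

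Since $p_uZ$ is the partition function with $u$ clamped, the derivatives of $Y$ are moments of the signed measure

$$\Phi=P+\sum_uy_u(P_u-P),$$

which has total mass 1. For a vertex $i$ and an edge $e=(i,j)$, write

$$\phi_i=\Phi(\sigma_i)=\frac{\partial Y}{\partial h_i},\qquad \phi_e=\Phi(\sigma_i\sigma_j)=\frac{\partial Y}{\partial J_e}. \tag{4}$$

By Griffiths, $\phi_i\ge0$.

Clamping a set that separates $i$ from $j$ makes their covariance zero. The next lemma shows that clamping a fractional separator makes it at most zero.

**Lemma 3.** *Let $Q$ be a ferromagnetic model and let $i\ne j$. Suppose $z\in[0,\infty)^{\mathcal V}$ has total weight at least 1 on every path from $i$ to $j$, endpoints included. Then $\Psi=Q+\sum_uz_u(Q_u-Q)$ satisfies*

$$\Psi(\sigma_i\sigma_j)\le\Psi(\sigma_i)\Psi(\sigma_j).$$

Remarks: For symmetric models, the lemma reads

$$Q(\sigma_i\sigma_j)\le\Big(\sum_uz_uQ(\sigma_i\sigma_u)\Big)\Big(\sum_uz_uQ(\sigma_j\sigma_u)\Big).$$

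This is a relative of the separator inequality of Simon (1980). The proof of Theorem 1 needs the lemma with nonzero singleton potentials, even if the original model is symmetric.

Every path between the endpoints of $e$ in $G-e$ closes a cycle in $G$. Applying Lemma 3 to $G-e$ therefore leads to a differential inequality for $Y$.

**Lemma 4.** *Consider a ferromagnetic model and a fractional feedback vertex set $y$. Let $e=(i,j)$ and $t=\tanh J_e$. If $\phi_i\le1$ and $\phi_j\le1$, then $\phi_e\le1$ and*

$$(\phi_e-t)(1-t\phi_e)\le(\phi_i-t\phi_j)(\phi_j-t\phi_i). \tag{5}$$

## 5 COMPARISON WITH THE BETHE OPTIMUM

The Bethe pseudo-marginals satisfy (5) with equality. This suggests examining a maximum of $Y-\log Z_B$, as in the comparison principle for Hamilton–Jacobi equations (see Mourrat, 2021, for the use of such equations in mean field models). To keep the model ferromagnetic, we only allow the $h_i$ to increase. For that reason we need a particular edge, which part (b) of the next lemma supplies. Part (a) is essentially known (Dembo and Montanari, 2010; Koehler, 2019).

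**Lemma 5.** *Consider a ferromagnetic model with all $h_i>0$.*

*(a) The Bethe optimum over the local polytope is unique. Let $m_i$ be its singleton means, and let $\xi_e$ be its mean of $\sigma_i\sigma_j$ on $e=(i,j)$. Then $0<m_i<1$, and $\log Z_B$ is differentiable with $\partial\log Z_B/\partial h_i=m_i$ and $\partial\log Z_B/\partial J_e=\xi_e$.*

*(b) If every vertex has degree at least 2, then there is an edge $e=(i,j)$ such that, with $t=\tanh J_e$,*

$$(x-tx')(x'-tx)\le(\xi_e-t)(1-t\xi_e)\qquad\text{for all }x\in[0,m_i],\ x'\in[0,m_j].$$

*Proof of Theorem 1.* Let $\Delta=Y-\log Z_B$. We show that $\Delta\le0$ by induction on $|\mathcal V|+|\mathcal E|$, the empty graph being trivial. Note that $y$ restricts to a fractional feedback vertex set of every subgraph.

*Step 1: vertices of degree at most 1.* An isolated vertex $v$ contributes the same factor to $Z$ and $Z_B$. Suppose instead that $v$ lies on exactly one edge $e=(v,k)$. Summing over $\sigma_v$ produces the factor

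$$2\cosh(h_v+J_e\sigma_k)=c\,e^{\eta\sigma_k},\qquad c>0,\ \eta\ge0.$$

In the Bethe objective, the terms involving $v$ are the mean of $h_v\sigma_v+J_e\sigma_v\sigma_k$ and the conditional entropy of $\sigma_v$ given $\sigma_k$. Their maximum over the conditional distribution is $\log c+\eta m_k$.

In either case we obtain a ferromagnetic model on $G-v$ with the same ratio $Z/Z_B$ and the same $p_u$ for $u\neq v$. Since $y_v\log p_v\le0$, induction gives $\Delta\le0$. We may therefore assume that all degrees are at least 2.

*Step 2: boundary values.* If some $J_e=0$, then deleting $e$ changes nothing, so $\Delta\le0$ by induction.

Next, clamp any vertex $v$ to 1. This gives a ferromagnetic model on $G-v$ whose partition function, with the constant $e^{h_v}$ retained, is $p_vZ$. Its Bethe value is at most $Z_B$, because it is obtained by setting $m_v=1$ in (2). By induction and Griffiths,

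$$Z_B\ge p_vZ\prod_{u\ne v}P_v(\sigma_u=1)^{y_u}\ge p_vZ\prod_up_u^{y_u}.$$

Hence

$$\Delta\le-\log p_v\le\log(1+e^{-2h_v})\qquad\text{for every }v. \tag{6}$$

*Step 3: no positive maximum.* Suppose that $\Delta(J^0,h^0)>0$. By continuity we may take all $h_i^0>0$. Choose $\epsilon>0$ so that $\Delta-\epsilon\sum_eJ_e$ is positive at $(J^0,h^0)$, and maximize this function over

$$0\le J_e\le J_e^0\quad(e\in\mathcal E),\qquad h_i\ge h^0_i\quad(i\in\mathcal V).$$

By (6), the maximum is attained. By Step 2, all $J_e>0$ at a maximizer. From there we can increase any $h_i$ and decrease any $J_e$, so (4) and Lemma 5(a) give

$$0\le\phi_i\le m_i<1\quad\text{for all }i,\qquad \phi_e\ge\xi_e+\epsilon\quad\text{for all }e.$$

Take the edge $e=(i,j)$ of Lemma 5(b). Lemmas 4 and 5(b) give $\phi_e\le1$ and

$$(\phi_e-t)(1-t\phi_e)\le(\phi_i-t\phi_j)(\phi_j-t\phi_i)\le(\xi_e-t)(1-t\xi_e).$$

The function $x\mapsto(x-t)(1-tx)$ has derivative $1+t^2-2tx\ge(1-t)^2>0$ for $x\le1$. This contradicts $\xi_e<\phi_e\le1$. ∎

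## 6 REPULSIVE EDGES AND TIGHTER POLYTOPES

### 6.1 SYMMETRIC MODELS WITH ARBITRARY SIGNS

Let $M$ be the weighted non-backtracking matrix, indexed by directed edges. In the row of $i\to j$ along $e$, it has entry $\tanh|J_{e'}|$ in the column of each $k\to i$ along an edge $e'\ne e$. All other entries are 0.

**Corollary 6.** *If a symmetric model has edge weights of any signs and $M$ has spectral radius at most 1, then $Z\le2^{\tau^*}Z_B$.*

*Proof.* Taking $m=0$ in (2) gives $Z_B\ge Z_0:=2^n\prod_e\cosh J_e$. Let $Z^+$ and $Z_B^+$ refer to the model with couplings $|J_e|$. Expanding the edge factors gives

$$Z=Z_0\sum_F\prod_{e\in F}\tanh J_e\le Z^+,$$

where $F$ ranges over edge sets with all degrees even. It remains to show that $Z^+\le2^{\tau^*}Z_0$.

Suppose first that the spectral radius is less than 1. At a Bethe optimum of the model with couplings $|J_e|$, equation (12) in the Appendix gives $|\eta|\le M|\eta|$ entrywise. Hence $\eta=0$ and $m=0$, so $Z_B^+=Z_0$, and Theorem 1 applies. If the spectral radius is 1, multiply every $\tanh|J_e|$ by $s<1$ and let $s\to1$. ∎

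Remarks: The hypothesis always holds on a graph with one cycle, so Corollary 6 contains the inequality in (1) for all signs. On a $d$-regular graph with $d\ge3$, it holds whenever all $|W_e|\le2\log\frac d{d-2}$, which is the threshold of Weller et al. (2014).

### 6.2 TIGHTER POLYTOPES AND MEAN FIELD

Weller et al. (2014) showed that restricting the Bethe optimization to the cycle or marginal polytope can worsen the estimate of $Z$ in an attractive model. Both polytopes contain all product distributions, so both estimates lie between $Z_{MF}$ and $Z_B$. The following therefore limits the loss.

**Corollary 7.** *Every ferromagnetic model satisfies $Z\le2^{n/2}Z_{MF}$. The factor is optimal for every even $n$.*

*Proof.* Replace each edge $e$ by $k$ parallel edges with coupling $J_e/k$. This preserves $Z$. Every cycle has at least two vertices, so Theorem 1 applies with $y\equiv\frac12$.

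By Pinsker's inequality, $|\mu(\sigma\sigma')-mm'|\le\sqrt{2I(\mu)}$, and so $\psi_J(m,m')\le Jmm'+J^2/2$. Thus

$$\log Z\le\frac n2\log2+\log Z_{MF}+\frac1{2k}\sum_eJ_e^2.$$

Letting $k\to\infty$ proves the bound.

For optimality, take a symmetric model on $n/2$ disjoint edges with coupling $J\to\infty$. For one edge, $e^{-J}Z\to2$, whereas

$$\log Z_{MF}-J=\max_{m,m'}\,\big(S(m)+S(m')-J(1-mm')\big)\to0.\qquad∎$$

## 7 CONCLUSIONS

For ferromagnetic models, the error of the Bethe approximation in $\log Z$ is at most $\log2$ per unit of fractional feedback vertex set. At any given girth, disjoint strongly coupled cycles already give the worst error per variable. Overlapping cycles and high degrees cannot increase it.

Two questions remain. When $\nu<\tau^*$, Corollary 2 does not determine the worst case on the individual graph, and we do not know whether it always equals $2^\nu$. Also, unlike the bound $2^\tau$, Theorem 1 requires singleton potentials of one sign, because the Griffiths and GHS inequalities do. We do not know whether the factor $2^{\tau^*}$ is valid for attractive models with singleton potentials of both signs.

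## APPENDIX

### A.1 PROOF OF LEMMA 3

Let $r$ and $r_u$ be the covariances of $\sigma_i,\sigma_j$ under $Q$ and $Q_u$. Put

$$a_u=Q_u(\sigma_i)-Q(\sigma_i),\qquad b_u=Q_u(\sigma_j)-Q(\sigma_j).$$

Both are nonnegative by Griffiths. Centering $\sigma_i$ and $\sigma_j$ at their means under $Q$ gives

$$\Psi(\sigma_i\sigma_j)-\Psi(\sigma_i)\Psi(\sigma_j)=r+\sum_uz_u(r_u+a_ub_u-r)-\Big(\sum_uz_ua_u\Big)\Big(\sum_uz_ub_u\Big). \tag{7}$$

The density of $Q_u$ with respect to $Q$ is $1+\frac{\sigma_u-Q(\sigma_u)}{1+Q(\sigma_u)}$. Hence $r_u+a_ub_u-r$ is the centered third moment of $\sigma_i,\sigma_j,\sigma_u$ divided by $1+Q(\sigma_u)$, which is at most 0 by GHS. So the right side of (7) is nonincreasing in each $z_u\ge0$.

We say that a vertex set $T$ *separates* two vertices if it meets every path between them. It may contain either vertex.

*Step 1: if $T$ separates $i$ and $j$, then*

$$r\le\sum_{u\in T}(r-r_u). \tag{8}$$

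We use the random current representation. Add a ghost vertex, joined to each $u$ by an edge with coupling $h_u$. A current $\mathbf n$ assigns a nonnegative integer to each edge of the enlarged graph. Its weight is $w(\mathbf n)=\prod_eJ_e^{\mathbf n_e}/\mathbf n_e!$, and $\partial\mathbf n$ is the set of vertices at which the incident integers have odd sum. Then

$$\bar Z(G):=2^{-|\mathcal V|}Z=\sum_{\partial\mathbf n=\emptyset}w(\mathbf n).$$

The switching lemma (Griffiths et al., 1970; Aizenman, 1982) gives the standard identity

$$r=\bar Z(G)^{-2}\sum_{\partial\mathbf n=\{i,j\},\ \partial\mathbf n'=\emptyset}w(\mathbf n)w(\mathbf n')\,\mathbf 1[\,i\text{ is not connected to the ghost}\,],$$

where connections use the edges with $\mathbf n_e+\mathbf n'_e>0$.

Following Aizenman et al. (1987), group the terms by the vertex set $K$ of the component of $i$. This set is connected in $G$, and it contains $j$ by parity. Both currents vanish on all edges leaving $K$, including its ghost edges, and both have no odd vertices outside $K$. The sum therefore factorizes as

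$$r=\sum_K\gamma(K),\qquad \gamma(K)=c(K)\left(\frac{\bar Z(G-K)}{\bar Z(G)}\right)^2,$$

where $c(K)\ge0$ depends only on the couplings inside $K$.

Now let $h_u\to\infty$. If $u\in K$, then $\gamma(K)\to0$. If $u\notin K$, the logarithmic derivative of $\bar Z(G-K)/\bar Z(G)$ in $h_u$ is the mean of $\sigma_u$ on $G-K$ minus its mean on $G$. This is at most 0 by Griffiths, so $\gamma(K)$ does not increase. Hence $r-r_u\ge\sum_{K\ni u}\gamma(K)$, with $\gamma$ evaluated in the original model. Every $K$ meets $T$, which proves (8).

*Step 2: if $T$ separates $i$ and a vertex $v$, then*

$$a_v\le\sum_{u\in T}a_u. \tag{9}$$

By Griffiths and the Markov property,

$$Q_v(\sigma_i)\le Q(\sigma_i\mid\sigma_v=1,\ \sigma_T\equiv1)=Q(\sigma_i\mid\sigma_T\equiv1).$$

Clamp the vertices of $T$ one at a time. By GHS, the increase in the mean of $\sigma_i$ caused by $h_u\to\infty$ can only shrink when other singleton potentials have been raised. So each increase is at most $a_u$, which proves (9). The same statement holds with $j,b$ in place of $i,a$.

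*Step 3: layers.* We use the usual decomposition of a fractional cut into distance layers. Let $d(u)$ be the least $z$-weight of a path from $i$ to $u$, endpoints included, or $\infty$ if there is no path. Thus $d(i)=z_i$ and $d(j)\ge1$. For $s\in(0,1)$, define

$$L_s=\{u:d(u)-z_u\le s\},\qquad R_s=\{u:d(u)>s\},\qquad T_s=L_s\cap R_s.$$

Then $i\in L_s$ and $j\in R_s$.

The set $T_s$ separates every vertex of $L_s$ from every vertex of $R_s$. To see this, take a path from $L_s$ to $R_s$, and let $u$ be its first vertex in $R_s$. Either $u$ starts the path, or its predecessor $v$ satisfies $d(u)-z_u\le d(v)\le s$. In both cases $u\in T_s$.

The set $\{s:u\in T_s\}$ has length at most $z_u$. By monotonicity of (7), it suffices to treat the weights given by these lengths. Put

$$A(s)=\sum_{u\in T_s}a_u,\qquad B(s)=\sum_{u\in T_s}b_u,\qquad C(s)=\sum_{u\in T_s}a_ub_u.$$

Apply (8) to $T_s$ and integrate over $s\in(0,1)$. This bounds (7) above by $\int C-\int A\int B$. It remains to prove that

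$$\int C\le\int A\int B. \tag{10}$$

*Step 4: rearrangement.* Let $\alpha(s)=\max_{u\in R_s}a_u$ and $\beta(s)=\max_{u\in L_s}b_u$. Then $\alpha$ is nonincreasing and $\beta$ is nondecreasing. By (9), $\alpha\le A$ and $\beta\le B$. Since $T_s=L_s\cap R_s$, we also have $C\le\alpha B$ and $C\le\beta A$.

Put $\omega=\max\{1,C/(\alpha\beta)\}$ where $\alpha\beta>0$. Elsewhere $C=0$, and we put $\omega=1$. The four inequalities above give

$$C\le\omega\alpha\beta,\qquad\omega\alpha\le A,\qquad\omega\beta\le B.$$

Chebyshev's integral inequality for the oppositely ordered functions $\alpha,\beta$ and the measure $\omega\,ds$ now yields

$$\int C\le\int\omega\alpha\beta\le\frac{\int\omega\alpha\int\omega\beta}{\int\omega}\le\int A\int B,$$

where the last step uses $\int\omega\ge1$. This is (10). ∎

### A.2 PROOF OF LEMMA 4

For any nonempty event $U$, Bayes' rule gives

$$\frac{\Phi(U)}{P(U)}=1+\sum_uy_u\left(\frac{P(\sigma_u=1\mid U)}{p_u}-1\right).$$

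By FKG, this expression is at least as large for $U=\{\sigma_i=1,\sigma_j=-1\}$ as for $U=\{\sigma_j=-1\}$. The latter event has $\Phi$-mass $(1-\phi_j)/2\ge0$. Hence $\Phi(\sigma_i=1,\sigma_j=-1)\ge0$, and likewise with $i,j$ exchanged. It follows that $\phi_e=1-2\Phi(\sigma_i\ne\sigma_j)\le1$.

Let $Q$ be the model on $G-e$, and put $D=1+t\sigma_i\sigma_j$. Then

$$P(f)=\frac{Q(Df)}{Q(D)},\qquad P_u(f)=\frac{Q_u(Df)}{Q_u(D)}.$$

Define

$$\kappa_u=\frac{Q(D)}{Q_u(D)},\qquad\lambda=1-\sum_uy_u(1-\kappa_u).$$

By Griffiths, $0<\kappa_u\le1$. Since $(1-t\sigma_i\sigma_j)D=1-t^2$, every function $f$ satisfies

$$\Phi\big((1-t\sigma_i\sigma_j)f\big)=\frac{1-t^2}{Q(D)}\Big(\lambda Q(f)+\sum_uy_u\kappa_u\big(Q_u(f)-Q(f)\big)\Big). \tag{11}$$

For $f=1$, the left side is $1-t\phi_e>0$. Hence $\lambda>0$, and we may set $z_u=y_u\kappa_u/\lambda$.

Any path $\pi$ from $i$ to $j$ in $G-e$ has the same vertices as a cycle of $G$. Therefore

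$$\sum_{u\in\pi}y_u\kappa_u\ge1-\sum_{u\in\pi}y_u(1-\kappa_u)\ge\lambda.$$

So Lemma 3 applies to $Q$ and $z$. By (11), its signed measure is

$$\Psi(f)=\frac{\Phi((1-t\sigma_i\sigma_j)f)}{1-t\phi_e},$$

and its conclusion reads

$$\frac{\phi_e-t}{1-t\phi_e}\le\frac{\phi_i-t\phi_j}{1-t\phi_e}\cdot\frac{\phi_j-t\phi_i}{1-t\phi_e}.$$

This is (5). ∎

### A.3 PROOF OF LEMMA 5

*Fixed point equations.* This part holds for any ferromagnetic model. For an edge $e=(i,j)$ with $t=\tanh J_e$, let

$$f_e(\eta)=\operatorname{artanh}(t\tanh\eta).$$

This function is odd, nondecreasing, and concave on $[0,\infty)$. It satisfies $|f_e(\eta)|\le\min\{J_e,\,t|\eta|\}$.

For $m_i,m_j\in(-1,1)$, the problem defining $\psi_{J_e}(m_i,m_j)$ is strictly concave. Its unique solution has the form

$$\mu_e\propto\exp(J_e\sigma_i\sigma_j+\eta_{i\to j}\sigma_i+\eta_{j\to i}\sigma_j),$$

where parallel edges each have their own parameters $\eta$. We have $\operatorname{artanh}m_i=\eta_{i\to j}+f_e(\eta_{j\to i})$ and

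$$\frac{\partial\psi_{J_e}}{\partial m_i}=\operatorname{artanh}m_i-\eta_{i\to j}=f_e(\eta_{j\to i}).$$

By continuity, $\psi_{J_e}$ is therefore Lipschitz on the closed square. Since $S$ has infinite slope at $\pm1$, every maximizer of (2) is interior. Stationarity then gives the belief propagation equations

$$\eta_{i\to j}=h_i+\sum_{e'=(k,i)\ne e}f_{e'}(\eta_{k\to i}). \tag{12}$$

Writing $a=\tanh\eta_{i\to j}$ and $b=\tanh\eta_{j\to i}$, we also have

$$m_i=\frac{a+tb}{1+tab},\qquad m_j=\frac{b+ta}{1+tab},\qquad\xi_e=\frac{t+ab}{1+tab}. \tag{13}$$

In particular, $m_i-m_j$ has the same sign as $a-b$.

*Part (a).* The Jacobian of $(\eta_{i\to j},\eta_{j\to i})\mapsto(m_i,m_j)$ is the covariance matrix of $\mu_e$, whose off-diagonal entry is nonnegative. Inverting it gives $\partial\eta_{i\to j}/\partial m_j\le0$, so $\psi_{J_e}$ is supermodular. Together with $\psi_J(-m,-m')=\psi_J(m,m')$, this implies

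$$\psi_J(|m|,|m'|)\ge\psi_J(m,m').$$

As all $h_i>0$, replacing $m$ by $|m|$ strictly improves (2) if any coordinate is negative. Hence every maximizer has $m\ge0$.

We claim that all its parameters $\eta$ are nonnegative. Otherwise, choose $\eta_{i\to j}<0$ with $m_i$ as small as possible. By (12), some other edge has $\eta_{k\to i}<0$. Since $m_k\ge0$, (13) forces $\eta_{i\to k}>0$ on that edge, and hence $m_k<m_i$. This contradicts the choice of $i$. By (12), all the parameters are in fact strictly positive, and so are all $m_i$.

Equation (12) has at most one positive solution. Suppose $\eta\ne\eta'$ are two of them. After exchanging them if necessary, the largest ratio $\Lambda=\max\eta_{i\to j}/\eta'_{i\to j}$ exceeds 1. At a directed edge attaining it, monotonicity and concavity give

$$\eta_{i\to j}\le h_i+\Lambda\sum_{e'\ne e}f_{e'}(\eta'_{k\to i})<\Lambda\eta'_{i\to j},$$

a contradiction. So the optimum is unique. The derivative formulas follow from Danskin's theorem, since the objective is continuous on the compact local polytope and affine in $(J,h)$.

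*Part (b).* Choose a vertex $j$ with the smallest $m_j$. Among its edges, choose $e=(i,j)$ with the smallest incoming message $f_e(\eta_{i\to j})$. Since $j$ has another edge, (12) gives $\eta_{j\to i}\ge f_e(\eta_{i\to j})$, that is, $b\ge ta$. Since $m_i\ge m_j$, we also have $a\ge b\ge tb$.

Put $c=(1-t^2)/(1+tab)$. By (13),

$$m_i-tm_j=ca,\qquad m_j-tm_i=cb,\qquad(\xi_e-t)(1-t\xi_e)=c^2ab.$$

The linear form

$$\ell(x,x')=b(x-tx')+a(x'-tx)=(b-ta)x+(a-tb)x'$$

has nonnegative coefficients. Hence $0\le\ell(x,x')\le\ell(m_i,m_j)=2cab$ for $x\in[0,m_i]$ and $x'\in[0,m_j]$. Since $4vw\le(v+w)^2$ for all real $v,w$,

$$4ab\,(x-tx')(x'-tx)\le\ell(x,x')^2\le4c^2a^2b^2.$$

Dividing by $4ab>0$ completes the proof. ∎
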